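\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ht}{\tilde{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Zames--Falb Multipliers for Barrier-Based\\
Model Predictive Control by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the multiplier theorem of Petsagkourakis, Heath,
Carrasco and Theodoropoulos for model predictive control with a positive
definite quadratic cost and a time-invariant, convex, recentered barrier on the
inputs. The optimal input sequence is compared with a moving average of itself.
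Averaging cannot raise the total barrier cost, so it cannot lower the total
quadratic cost. To first order this is the required integral quadratic
constraint. The comparison rests on Jensen's inequality and needs no optimality
equation, monotonicity property or earlier multiplier theorem. It gives the
scalar Zames--Falb multipliers and the block-diagonal multipliers for box or
staged constraints at once.
\end{abstract}

\section{Introduction}
A linear plant under input-constrained model predictive control (MPC) is a Lur'e
system whose nonlinearity is the solution map of a convex program. Its
robustness can be tested by the method of~\cite{MR} once integral quadratic
constraints (IQCs) for that map are known. Petsagkourakis, Heath, Carrasco and
Theodoropoulos~\cite{PHCT} found such IQCs for MPC with recentered
barriers~\cite{WH}, including relaxed ones~\cite{FE}. Their main result is that
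time-invariant convex constraints admit Zames--Falb (ZF) multipliers, and that
box or staged constraints admit a separate multiplier on each
block~\cite[Cor.~2, Thm.~VI.7]{PHCT}. In this paper we obtain that result
directly from the definition of a minimizer.

The multipliers go back to~\cite{ZF} and, in their connection with doubly
hyperdominant matrices, to~\cite{WB}. They were extended to gradients of convex
functions in~\cite{SK}, and repeated multivariable nonlinearities were treated
in~\cite{MS}. Quadratic programs were considered in~\cite{HW}, and those with
structured constraints in~\cite{HL}. The proof in~\cite{PHCT} builds on this
work. It derives slope restriction and cyclic monotonicity from the optimality
conditions, obtains a potential from Rockafellar's theorem~\cite{Rock}, and then
appeals to~\cite{HW}. The block-diagonal case further requires a loop
transformation and a decomposition into parallel programs.

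The simplest earlier proof known to us is that of Shima, Kato and
Bullo~\cite{SKB}. They take the ZF theorem for the gradient of each block of the
barrier, and transfer it to the solution map by a congruence that comes from the
optimality equation. The inequality itself is quoted~\cite[Lemma~10]{SKB}. Its
usual proof telescopes the gradient inequality at each lag and then recombines
the lags (see, e.g.,~\cite{LRP}).

Here neither the gradient theorem nor the transfer is needed. If $U$ is the
optimal sequence and $M$ is a multiplier, then $U-\epsilon M^*U$ is a moving
average of $U$ for small $\epsilon>0$. The IQC says that this competitor does
not improve the quadratic part of the cost. The fact that averaging does not
increase a sum of convex functions is classical~\cite{HLP}. Brezis and
Strauss~\cite{BS} used it to prove a positivity lemma of the same kind for
elliptic equations; see also~\cite{AB}. Our contribution is to apply it inside
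the MPC cost, where it does the whole job. The same lines cover quadratic
programs, and full-block multipliers when the blocks of the barrier are
identical. Both are left as possible extensions in~\cite[Sec.~4.4]{SKB}.

Sections~\ref{not}--\ref{back} fix the notation, the controller and the
multiplier classes. Section~\ref{prop} records what is needed of the barrier.
Section~\ref{mult} contains the proof and its consequences, and
Section~\ref{conc} concludes. The intermediate theorem of~\cite{PHCT} on
abstract cyclically monotone maps is not used; for completeness it is proved
from its definitions in Appendix~\ref{abs}. The stability tests built on the
IQCs are not revisited.

\section{Notation}\label{not}
The space $l_2^n$ consists of the square-summable sequences $\Z\to\R^n$, with
$\ip{x}{y}=\sum_k x_k^Ty_k$. One-sided signals are extended by zero. A transfer
function $M$ is identified with its convolution operator, whose adjoint is
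$M^*$. The Euclidean norm is $|\cdot|$. On signals, subscripts denote time and
superscripts denote the blocks of a fixed partition $u=(u^1,\dots,u^r)$ of
$\R^n$. The choice $r=1$ is allowed.

\section{Formulation of Barrier MPC}\label{form}
Once the predicted states are eliminated, the controller computes
$U_k=\phi(\theta_k)$, where $\theta_k$ is linear in the state estimate and
\begin{equation}\label{mpc}
\phi(\theta)=\arg\min_u\ \tfrac12u^THu-\theta^Tu+\mu B(u).
\end{equation}
Here $H=H^T>0$, $\mu>0$ and $B\in\mathcal B$, the following class. It contains
the barriers of~\cite[Def.~1]{PHCT}.

\begin{definition}
A function $B$ belongs to $\mathcal B$ if it is convex and twice continuously
differentiable on an open convex set containing the origin, tends to $+\infty$
at each boundary point of that set, and has $B(0)=0$ and $\nabla B(0)=0$.
Outside the set we put $B=+\infty$.
\end{definition}

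For relaxed barriers the set is $\R^n$. Fix any $m\ge0$ such that
$\nabla^2B\ge mI$ on the domain of $B$, and put
\begin{equation}\label{split}
\Ht=H+\mu mI,\qquad f(u)=\mu\bigl(B(u)-\tfrac m2|u|^2\bigr).
\end{equation}
Then (\ref{mpc}) reads
\begin{equation}\label{prog}
\phi(\theta)=\arg\min_u\ \tfrac12u^T\Ht u-\theta^Tu+f(u).
\end{equation}
The constraints are \emph{staged} if each of them involves only one block
$u^i$. Box constraints are the case of scalar blocks. For such constraints $B$
is, as in~\cite{PHCT}, a sum with one term for each constraint, and each term
depends only on the corresponding block. For general constraints we take $r=1$.

\section{Background}\label{back}
\subsection{Penalties}
\begin{definition}
A \emph{penalty} is a convex, lower semicontinuous function $p$ with values in
$[0,\infty]$ and $p(0)=0$.
\end{definition}

If $f$ is a penalty and $\Ht>0$, the cost in (\ref{prog}) is strictly convex,
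lower semicontinuous and coercive, so it has exactly one minimizer.

We use Jensen's inequality in the following form. Let $(v_\tau)$ be a bounded
sequence of points at which a penalty $p$ is finite, and let
$\sum_\tau|w_\tau|\le1$. If all $w_\tau\ge0$, or if $p$ is even, then
\begin{equation}\label{jensen}
p\Bigl(\sum_\tau w_\tau v_\tau\Bigr)\le\sum_\tau|w_\tau|\,p(v_\tau).
\end{equation}
For finite sums this is convexity, with any signs moved onto the $v_\tau$ and
the unused weight placed at the origin. Lower semicontinuity gives the infinite
case.

\subsection{Integral Quadratic Constraints}
We consider the IQC on the pair $(\theta,U)$ defined by
\begin{equation}\label{Pi}
\Pi=\begin{bmatrix}0&M^*\\ M&-M\Ht-\Ht M^*\end{bmatrix}.
\end{equation}
By Parseval's identity, $\phi$ satisfies this IQC when, for every
$\theta\in l_2^n$, the sequence $U_k=\phi(\theta_k)$ lies in $l_2^n$ and
\begin{equation}\label{iqc}
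\ip{M^*U}{\theta-\Ht U}\ge0 .
\end{equation}

\subsection{Zames--Falb Multipliers}
\begin{definition}
The class $\mathcal M$ consists of the scalar transfer functions
\[
h_0-\sum_{\tau\ne0}h_\tau z^{-\tau},\qquad
h_\tau\in\R,\quad\sum_{\tau\ne0}|h_\tau|\le h_0 .
\]
Those with all $h_\tau\ge0$ form the class $\mathcal M_+$.
\end{definition}
These contain the scalar classes of~\cite{PHCT}. Neither causality nor
rationality is required.

\section{Properties of the Barrier}\label{prop}
The next lemma restates the hypotheses of~\cite{PHCT} in terms of~$f$.

\begin{lemma}\label{pen}
The function $f$ in (\ref{split}) has the form $f(u)=\sum_{i=1}^rf_i(u^i)$,
where each $f_i$ is a penalty. If $\phi$ is odd, then each $f_i$ is even.
\end{lemma}
\begin{IEEEproof}
The function $f$ is convex by the choice of $m$, and nonnegative because
$f(0)=0$ and $\nabla f(0)=0$. It is lower semicontinuous because it blows up at
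the boundary of its domain. It is a sum of functions of single blocks and
vanishes at $0$, so we may take $f_i(v)=f(0,\dots,v,\dots,0)$.

Each $u$ in the domain equals $\phi(Hu+\mu\nabla B(u))$. If $\phi$ is odd, then
$-u=\phi(-Hu-\mu\nabla B(u))$, so $-u$ is in the domain and
$\nabla B(-u)=-\nabla B(u)$. Hence $B$ is even, and so is each $f_i$.
\end{IEEEproof}

\section{Multipliers for Barrier MPC}\label{mult}
\subsection{Dynamic Multipliers}
\begin{theorem}\label{main}
Let $\Ht=\Ht^T>0$ and $f(u)=\sum_{i=1}^rf_i(u^i)$, where the $f_i$ are
penalties. Let $M=\diag(M_1I,\dots,M_rI)$, where for each $i$ either
$M_i\in\mathcal M_+$, or $M_i\in\mathcal M$ and $f_i$ is even. Then the map
(\ref{prog}) satisfies the IQC defined by (\ref{Pi}).
\end{theorem}
\begin{IEEEproof}
Let $\theta\in l_2^n$. Comparing the minimizer $U_k$ with $0$ gives
\begin{equation}\label{zero}
\tfrac12U_k^T\Ht U_k+f(U_k)\le\theta_k^TU_k .
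\end{equation}
Hence $|U_k|\le2|\theta_k|/\lambda_{\min}(\Ht)$, so $U\in l_2^n$ and
$\sum_kf(U_k)<\infty$.

Now compare $U$ with $V=U-\epsilon M^*U$, for small $\epsilon>0$. If $M_i$ has
coefficients $h_\tau$, then
\[
V^i_k=(1-\epsilon h_0)U^i_k+\sum_{\tau\ne0}\epsilon h_\tau U^i_{k+\tau}
=:\sum_\tau w_\tau U^i_{k+\tau},
\]
and $\sum_\tau|w_\tau|\le1$ as soon as $\epsilon h_0\le1$. By (\ref{jensen}),
\begin{equation}\label{avg}
\sum_kf_i(V^i_k)\le\sum_\tau|w_\tau|\sum_kf_i(U^i_{k+\tau})
\le\sum_kf_i(U^i_k).
\end{equation}
So the total penalty of $V$ is at most that of $U$. Since each $U_k$ is optimal,
the total quadratic cost $\frac12\ip{V}{\Ht V}-\ip{\theta}{V}$ of $V$ is at
least that of $U$. Expanded, this says
\[
\epsilon\,\ip{M^*U}{\theta-\Ht U}
+\tfrac{\epsilon^2}{2}\ip{M^*U}{\Ht M^*U}\ge0 .
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$ to obtain (\ref{iqc}).
\end{IEEEproof}

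\begin{corollary}[{\cite[Cor.~2, Thm.~VI.7]{PHCT}}]\label{barrier}
Let $B\in\mathcal B$ be time invariant. Let $M_1,\dots,M_r$ belong to
$\mathcal M_+$, or to $\mathcal M$ if $\phi$ is odd. The barrier MPC
(\ref{mpc}) satisfies the IQC defined by (\ref{Pi}) with $\Ht=H+\mu mI$ and
\begin{enumerate}
\item $M=M_1I$ for general convex constraints;
\item $M=\diag(M_1I,\dots,M_rI)$ for box or staged constraints.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Combine Lemma~\ref{pen} and Theorem~\ref{main}.
\end{IEEEproof}

\begin{remark}\label{order}
In \cite[(39)]{PHCT} the multiplier is defined as the product
\[
\begin{bmatrix}I&I-\Ht\\0&I\end{bmatrix}^T
\begin{bmatrix}0&M^*\\M&-M-M^*\end{bmatrix}
\begin{bmatrix}I&I-\Ht\\0&I\end{bmatrix},
\]
which equals (\ref{Pi}). The expansion printed there has lower right block
$-\Ht M-M^*\Ht$. This misprint, noted in~\cite{SKB}, makes no difference for
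scalar multipliers. Appendix~\ref{cex} shows that for block-diagonal multipliers
the misprinted inequality can fail.
\end{remark}

\begin{remark}
The indicator function of a closed convex set containing the origin is a
penalty. With $\Ht=H$, Theorem~\ref{main} therefore also gives scalar and
block-diagonal multipliers for quadratic programs, as in~\cite{HW,HL}. In that
case (\ref{avg}) says only that an average of feasible inputs is feasible.
\end{remark}

\subsection{Static and Full-Block Multipliers}
The form of $M$ and the time invariance of $f$ were used only in (\ref{avg}).
Changing that line gives two further classes. The first
is~\cite[Cor.~1]{PHCT}.

\begin{corollary}
With $M=I$, the IQC holds even if the penalty $f$ in (\ref{prog}) depends on
$k$, the matrix $\Ht>0$ being fixed.
\end{corollary}
\begin{IEEEproof}
Now $V_k=(1-\epsilon)U_k$, so (\ref{jensen}) gives $f(V_k)\le f(U_k)$ separately
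at each time.
\end{IEEEproof}

The second is the extension to repeated nonlinearities that is mentioned without
proof after~\cite[Thm.~VI.7]{PHCT}.

\begin{corollary}
Let $\Ht$ and $f$ be as in Theorem~\ref{main}, with $f_1=\dots=f_r=p$. Let $M$
have blocks $\sum_\tau a^{ij}_\tau z^{-\tau}I$, with real coefficients such that
for each $i$
\[
a_0^{ii}\ge\sum_{(j,\tau)\ne(i,0)}|a^{ji}_\tau|,\qquad
a_0^{ii}\ge\sum_{(j,\tau)\ne(i,0)}|a^{ij}_\tau| .
\]
Suppose that $p$ is even, or that all coefficients other than the $a_0^{ii}$ are
nonpositive. Then the map (\ref{prog}) satisfies the IQC defined by (\ref{Pi}).
\end{corollary}
\begin{IEEEproof}
Here $V^i_k=\sum_{j,\tau}w^{ij}_\tau U^j_{k+\tau}$ with
$w^{ij}_\tau=\delta_{ij}\delta_{\tau0}-\epsilon a^{ji}_\tau$. For small
$\epsilon$ the hypotheses give $\sum_{j,\tau}|w^{ij}_\tau|\le1$ for each $i$ and
$\sum_{i,\tau}|w^{ij}_\tau|\le1$ for each $j$. The first bound permits the use
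of (\ref{jensen}), and with the second we get
\[
\sum_{i,k}p(V^i_k)\le\sum_{i,j,\tau}|w^{ij}_\tau|\sum_kp(U^j_k)
\le\sum_{j,k}p(U^j_k).
\]
This replaces (\ref{avg}).
\end{IEEEproof}

\subsection{Properties of the Solution Map}
A map $\phi$ is \emph{cyclically monotone} if
$\sum_k\phi(\theta_k)^T(\theta_k-\theta_{k+1})\ge0$ around every finite cycle of
points. It is \emph{slope-restricted} on $[0,\Ht^{-1}]$ if, for all $x,y$,
\begin{equation}\label{slope}
d^T\Ht d\le d^T(x-y),\quad\text{where } d=\phi(x)-\phi(y).
\end{equation}
It lies in the \emph{sector} $[0,\Ht^{-1}]$ if
$\phi(x)^T\Ht\phi(x)\le\phi(x)^Tx$ for all $x$. These properties are proved
first in~\cite[Thms.~V.3--V.5]{PHCT}. Here they are by-products.

\begin{corollary}
If $f$ is a penalty and $\Ht>0$, the map (\ref{prog}) has all three properties.
\end{corollary}
\begin{IEEEproof}
The proof of Theorem~\ref{main} is unchanged if time runs over $\Z/N\Z$. With
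$M=(1-z)I$ it gives
\[
\sum_kU_k^T(\theta_k-\theta_{k+1})\ge
\tfrac12\sum_k(U_k-U_{k+1})^T\Ht(U_k-U_{k+1}).
\]
Thus $\phi$ is cyclically monotone, and $N=2$ is (\ref{slope}). Since
$\phi(0)=0$ by (\ref{zero}), taking $y=0$ gives the sector bound.
\end{IEEEproof}

\section{Conclusion}\label{conc}
For a time-invariant barrier, a ZF multiplier specifies a way of averaging the
optimal inputs that does not raise the total penalty. Optimality then yields the
IQC. When the barrier is a sum over blocks, each block may be averaged in its
own way, and when the blocks are identical they may also be mixed. The scalar,
block-diagonal and full-block multipliers correspond to these three ways of
averaging.

\appendices
\section{Cyclically Monotone Maps}\label{abs}
The scalar multipliers are also stated in~\cite{PHCT} for maps that are not
presented as minimizers. The boundedness assumed there implies $\phi(0)=0$.

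\begin{theorem}[{\cite[Thm.~VI.2]{PHCT}}]
Let $\phi:\R^n\to\R^n$ be cyclically monotone and slope-restricted on
$[0,\Ht^{-1}]$, with $\Ht=\Ht^T>0$ and $\phi(0)=0$. Let $M_1\in\mathcal M_+$, or
let $M_1\in\mathcal M$ and $\phi$ be odd. Then $\phi$ satisfies the IQC defined
by (\ref{Pi}) with $M=M_1I$.
\end{theorem}

The inequality $S\ge D/2$ below is a form of cyclic firm
nonexpansiveness~\cite{BMW}, and is known through the theorems of
Rockafellar~\cite{Rock} and Moreau~\cite{Mor}. We derive it without constructing
a potential, by inserting points into the sequence. The inserted point is a
damped version of the usual trial point in proofs of
cocoercivity~\cite[Thm.~2.1.5]{Nes}.

\begin{IEEEproof}
Replacing $\phi$ by $x\mapsto\Ht^{1/2}\phi(\Ht^{1/2}x)$, we may assume $\Ht=I$.
Then $\phi$ is $1$-Lipschitz by (\ref{slope}), so it preserves $l_2^n$. For
$x\in l_2^n$ put $d_k=\phi(x_{k+1})-\phi(x_k)$ and
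\[
S(x)=\sum_k\phi(x_k)^T(x_k-x_{k+1}),\qquad D(x)=\sum_k|d_k|^2 .
\]
Cyclic monotonicity on $x_{-N},\dots,x_N$ gives $S\ge0$ as $N\to\infty$. Let $c$
be the largest number in $[0,\frac12]$ such that $S\ge cD$ on $l_2^n$.

For $0<t<1$, form $x'\in l_2^n$ by inserting $y_k=x_{k+1}-td_k$ between $x_k$
and $x_{k+1}$ for every $k$. The vectors $e_k=\phi(y_k)-\phi(x_k)$ satisfy
$|e_k-d_k|\le t|d_k|$, and $D(x')\ge\sum_k|e_k|^2$. Therefore
\begin{align*}
S(x)&=S(x')+t\sum_ke_k^Td_k\\
&\ge\bigl(c(1-t)^2+t(1-t)\bigr)D(x).
\end{align*}
The coefficient is $c+(1-2c)t-(1-c)t^2$. If $c<\frac12$ it exceeds $c$ for small
$t$, a contradiction. So $S\ge D/2$.

Since $D(x)/2=-\sum_k\phi(x_k)^Td_k$, this means
\[
\sum_k\phi(x_k)^T\bigl(x_{k+1}-\phi(x_{k+1})\bigr)\le
\sum_k\phi(x_k)^T\bigl(x_k-\phi(x_k)\bigr).
\]
Let $g=\theta-U$ and $\tau\ne0$. Take $x_k=\theta_{j-k\tau}$ and sum over
$0\le j<|\tau|$ to get $\sum_kU_k^Tg_{k-\tau}\le\ip{U}{g}$. If $\phi$ is odd,
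the choice $x_k=(-1)^k\theta_{j-k\tau}$ gives the same bound for
$-\sum_kU_k^Tg_{k-\tau}$. Finally $\ip{U}{g}\ge0$ by (\ref{slope}) with $y=0$,
so
\[
\ip{U}{Mg}\ge\Bigl(h_0-\sum_{\tau\ne0}|h_\tau|\Bigr)\ip{U}{g}\ge0 .
\]
This is (\ref{iqc}).
\end{IEEEproof}

\section{The Order of the Factors}\label{cex}
Take the box barrier $B(a,b)=-\ln(1-a^2)-\ln(1-b^2)$ with $\mu=1$, $m=2$ and
\[
H=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
M=\diag\bigl(1-\tfrac12z^{-1},\,1\bigr).
\]
For $0<s<1$ let $U_0=(0,s)$, $U_1=(s,0)$ and $U_k=0$ otherwise. This is the
response to $\theta=\Ht U+g$, where $g_k=\nabla f(U_k)$. With the block
$-\Ht M-M^*\Ht$ of Remark~\ref{order}, the quadratic form of the IQC equals
\[
2\ip{U}{Mg}+2\ip{U}{(M\Ht-\Ht M)U}=\frac{8s^4}{1-s^2}-s^2 ,
\]
which is negative for $s<\frac13$.

\end{document}
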